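# A Sixth-Order Barrier for Shift-DeepONet Approximation of Curved Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift-DeepONet escapes the lower bounds for linear reconstruction by moving each of its $p$ basis functions with an input-dependent affine map. In one dimension, a bounded number of basis functions can then follow a shock to any accuracy. We ask what happens in two dimensions, where a shock can change its shape. We first show that $p$ alone imposes no restriction, since one basis function can emulate any nonlinear ReLU decoder. The cost appears in the total variation $\Lambda$ of the basis functions. For every analytic family of affinely inequivalent shock fronts, we prove that the $L^1$-error is at least $c(p\Lambda)^{-6}$, whatever the size of the networks. If the scale matrices and their inverses are bounded, the lower bound improves to $(p^6\Lambda)^{-1-o(1)}$. A construction attains $(p^6\Lambda)^{-1}$, up to logarithms, for non-degenerate fronts between constant states. The exponent six is the dimension of the affine group of the plane.

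## 1 Introduction

Solutions of hyperbolic conservation laws contain shocks whose positions depend on the data. This is a serious obstacle for surrogates that expand the output in a fixed basis, such as DeepONet (Lu et al., 2021). Lanthaler, Molinaro, Hadorn & Mishra (2022), cited below as LMHM, gave lower bounds of order $1/p$ for such methods on the advection and Burgers equations, where $p$ is the number of basis functions. They also showed that *shift-DeepONet*, which composes each basis function with an input-dependent affine map, reaches any accuracy on both problems with bounded $p$.

Both problems are one-dimensional. A shock is then a point, and a shift carries any point to any other. In two dimensions a shock is a curve, which bends as well as moves when the input varies. Such shocks occur in the last experiment of LMHM, but are not covered by their theory. How well can affine maps follow a shock that changes shape, and what takes the place of the lower bound for linear reconstruction? We answer as follows.

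- There is no lower bound in terms of $p$ alone. A shift-DeepONet with $p=1$ emulates any nonlinear ReLU decoder with logarithmic additional depth.
- There is a lower bound in terms of $p$ and the *total variation* of the basis functions, the classical measure of stability for shock-capturing methods. With bounded variation, shift-DeepONet is at most *sixth-order* accurate on a deforming shock. This holds for arbitrary branch, trunk, scale and shift nets.
- Sixth order is attained up to logarithms. More generally, for non-degenerate fronts between constant states, we determine the trade-off between error, $p$ and variation up to subpolynomial factors.

## 2 Methods

**Setting.** Let $U=I\times[y_-,y_+]$ be a compact rectangle, with points $z=(x,y)$. As in the Burgers example of LMHM, the inputs $\bar u_\theta$ depend on one parameter $\theta$, uniformly distributed in a compact interval $\Theta$. The outputs $u_\theta=\mathcal G(\bar u_\theta)\in L^1(U)$ are jointly measurable in $(\theta,z)$. The error of an approximation $\mathcal N$ is
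$$\mathscr E(\mathcal N)=\mathbb E_\theta\,\|\mathcal N(\bar u_\theta)-u_\theta\|_{L^1(U)}.$$

We call $(u_\theta)$ an **analytic family of shocks** if there are a function $\varphi$, real analytic near $\Theta\times I$, and constants $\kappa,r_0>0$, such that $y_-+r_0\le\varphi\le y_+-r_0$ and
$$|u_\theta(x,\varphi(\theta,x)-t)-u_\theta(x,\varphi(\theta,x)+t)|\ge\kappa\qquad(0<t<r_0)\tag{2.1}$$
on $\Theta\times I$. The **front** $\Gamma_\theta$ is the graph of $\varphi(\theta,\cdot)$ over $I$.

**Shift-DeepONet.** This architecture has the form
$$\mathcal N(\bar u_\theta)(z)=\sum_{k=1}^p\beta_k(\theta)\,\tau_k\big(g_k(\theta)z\big),\qquad g_k(\theta)z=A_k(\theta)z+\gamma_k(\theta).\tag{2.2}$$
The branch, scale and shift nets compute $\beta_k$, $A_k$ and $\gamma_k$ from sensor values of the input, and the trunk net computes $\tau_k$. We call the summands **modes**. In our lower bounds, $\beta_k,A_k,\gamma_k$ may be any Borel functions of $\theta$, and $\tau_k:\mathbb R^2\to\mathbb R$ may be any locally Lipschitz functions.

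Mode $k$ is *active* at $\theta$ if $\beta_k(\theta)\ne0$. Only the active values of $g_k$ matter, and all conditions below refer to these values. The **distortion** of an affine map with linear part $A$ is $\max(\|A\|,\|A^{-1}\|)$. The distortion of $\mathcal N$ is the supremum of the distortions of the $g_k(\theta)$.

**Variation.** Let $\Omega_k=\bigcup_\theta g_k(\theta)(\operatorname{int}U)$ be the set on which $\tau_k$ is evaluated. The **visible variation** and the **total variation** of $\mathcal N$ are
$$V(\mathcal N)=\sum_k\mathbb E_\theta\int_U\big|\nabla(\beta_k\,\tau_k\circ g_k)\big|,\qquad \Lambda(\mathcal N)=\sum_k\Lambda_k,\quad \Lambda_k=\mathbb E_\theta\big[|\beta_k|\,\|A_k^{-1}\|\big]\int_{\Omega_k}|\nabla\tau_k|.$$
We set $\Lambda=\infty$ if some active $A_k(\theta)$ is singular. In two dimensions $\|A^{-1}\|=\|A\|/|\det A|$, so $V\le\Lambda$. The quantity $\Lambda$ also counts the parts of a basis function that are currently shifted out of view. The advection construction of LMHM uses six ramps with bounded coefficients, so its variation is bounded independently of the accuracy.

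**Geometry of the fronts.** If all outputs are translates of one profile of bounded variation, a single mode suffices. A lower bound therefore requires the fronts to change shape. We call the family **deforming** if every subinterval of $\Theta$ contains $\theta,\theta'$ such that no invertible affine map takes an arc of $\Gamma_\theta$ onto an arc of $\Gamma_{\theta'}$. Intervals and arcs always have positive length.

At a point where $\varphi_{xx}\ne0$ and $3\varphi_{xx}\varphi_{xxxx}\ne5\varphi_{xxx}^2$, there are affine *normal coordinates* in which the front reads
$$Y=X^2+\varsigma X^4+c_5X^5+c_6X^6+c_7X^7+O(X^8),\qquad\varsigma=\pm1,\quad c_5\ge0\tag{2.3}$$
(see **SM** A). The coefficients are affine invariants, and $c_5$ plays the role of curvature. We call such a point **generic** if $c_5\neq0$, and **regular** if also $\partial_xc_5\ne0$.

## 3 Theoretical Results

**Context.** Our bounds apply to general families of shocks. We begin with a model problem that satisfies all of their hypotheses.

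**Burgers' equation in a shear flow.** Consider
$$\partial_tu+\partial_y\Big((2+\cos x)\frac{u^2}2\Big)=0,\qquad\bar u_\theta=\theta\,1_{\{y<\cos2x\}},\qquad\theta\in[1,2].\tag{3.1}$$
Only the height of the initial jump is random, and one sensor reads it exactly. By the Rankine–Hugoniot condition, the entropy solution at time $T=2$ is
$$u_\theta=\theta\,1_{\{y<\varphi(\theta,x)\}},\qquad\varphi(\theta,x)=\cos2x+\theta(2+\cos x).\tag{3.2}$$
We observe it on $U=I\times[-1,8]$.

**Proposition 3.1.** *The family (3.2) is deforming on every rectangle $\Theta\times I\subset[1,2]\times\mathbb R$. Its regular points form a dense open set.*

The same fronts arise from analytic data. For $\partial_tu+\partial_y(u^2/2)=0$ with $\bar u_\theta=-\sin(y-\varphi(\theta,x))$, the solution at any time $T>1$ has a shock on $\Gamma_\theta$. This is the sine wave of LMHM with a phase that depends on a second variable, and our lower bounds apply to it as well.

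**One basis function emulates any decoder.** The first result holds in any dimension $d$ and for any input measure.

**Theorem 3.2.** *Let $e(\bar u)\in[0,1]^q$ be a ReLU network of the sensor values, and let $D:[0,1]^q\times[0,1]^d\to\mathbb R$ be a ReLU network. For every $b\in\mathbb N$ and $\eta>0$ there is a ReLU shift-DeepONet with $p=1$, $\beta_1=1$ and $A_1=\mathrm{Id}$, bounded by $\max|D|$, such that with probability at least $1-\eta$,*
$$\mathcal N(\bar u)=D(\tilde e(\bar u),\cdot)\ \text{ on }[0,1]^d,\qquad|\tilde e(\bar u)-e(\bar u)|_\infty\le2^{-b}.$$
*It is obtained from $e$ and $D$ by adding $O(qb)$ layers of width $O(q+d)$. In particular, (3.2) can be approximated to error $\epsilon\in(0,\frac12]$ with $p=1$ and size $O(\log(\epsilon^{-1})^2)$.*

In the proof (**SM** B.2), the shift net writes the digits of $e(\bar u)$ into one large translation, and the trunk net reads them back. The single basis function thus stores a separate copy of every possible output.

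**Shift-DeepONet with bounded variation is at most sixth-order accurate.** Our main result shows that large variation is unavoidable when $p$ is small.

**Theorem 3.3.** *Let $(u_\theta)$ be a deforming analytic family of shocks, and let $R\ge1$, $\eta>0$. There are constants $c,c_R,c_{R,\eta}>0$, depending only on the family and the indicated parameters, such that the following holds for all $\Lambda\ge1$ and all shift-DeepONets $\mathcal N$ with $p$ modes.*

*(a) If $\Lambda(\mathcal N)\le\Lambda$, then*
$$\mathscr E(\mathcal N)\ge c\,(p\Lambda)^{-6}.$$

*(b) If $\Lambda(\mathcal N)\le\Lambda$ and the distortion is at most $R$, then*
$$\mathscr E(\mathcal N)\ge c_{R,\eta}\,(p^6\Lambda)^{-1-\eta}.$$

*(c) If the distortion and all $|\gamma_k|$ are at most $R$, then both bounds hold under the weaker hypothesis $V(\mathcal N)\le\Lambda$, with $c_R$ in place of $c$.*

The proof is given in **SM** B.3. An approximation with error $\epsilon$ must place variation within distance $O(\epsilon)$ of most of the front. If $\Lambda$ is small, the same parts of the basis functions must therefore serve many different fronts. However, six affine parameters can match two such fronts to accuracy $\epsilon$ only along a length of order $\epsilon^{1/6}$. Counting pairs of fronts gives (a). For (b), we replace this count by a Kakeya-type estimate of Zahl (2023).

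**Sixth order is attained.** For the upper bound, suppose that $u_\theta$ takes constant values $u^-(\theta)$ and $u^+(\theta)$ below and above the front, with $u^\pm$ continuous. Suppose also that $\theta$ is a sensor value, as in (3.1).

**Theorem 3.4.** *Assume in addition that every point of $\Theta\times I$ is regular. There is $C>0$ such that for all integers $n\ge2$ and $K\ge1$ there is a ReLU shift-DeepONet with*
$$\mathscr E(\mathcal N)\le\frac{C}{n^6K},\qquad p\le Cn\log n,\qquad\Lambda(\mathcal N)\le C(K+\log n).$$
*Its distortion is at most $C$, and $|\gamma_k|\le CK$, $\Lambda_k\le C(1+K/n)$ for all $k$.*

The construction (**SM** B.4) cuts the region bounded by the front into an inscribed polygon and thin lenses. The polygon is assembled exactly from triangles. Each lens is replaced by an affine image of a stored lens with nearly the same value of $c_5$.

**Comparison.** For a deforming family that satisfies the hypotheses of Theorem 3.4, such as (3.2) near any regular point, the optimal errors are as follows. Here $C$ and $R$ are sufficiently large constants, and $p\to\infty$.

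| Constraint on the $p$ modes | Optimal error |
|---|---|
| $\Lambda(\mathcal N)\le C\log p$ | $p^{-6}$, up to powers of $\log p$ |
| $V(\mathcal N)\le C\log p$, distortion and shifts at most $R$ | $p^{-6}$, up to powers of $\log p$ |
| every $\Lambda_k\le C$, distortion at most $R$ | $p^{-7+o(1)}$ |
| $\Lambda(\mathcal N)\le\Lambda$ with $\Lambda\ge C\log p$, distortion at most $R$ | $(p^6\Lambda)^{-1+o(1)}$ |

Affine maps therefore give a high but finite order on curved shocks. By (a), an error that is exponentially small in $p$ requires exponentially large total variation. By (b), the small network of Theorem 3.2 has $\Lambda\ge\epsilon^{-1+o(1)}$.

## 4 Discussion

**Related Work.** Shift-DeepONet is due to Hadorn (2022) and LMHM, and the lower bound for linear reconstruction comes from Lanthaler, Mishra & Karniadakis (2022). Shifted POD (Reiss et al., 2018) also has the form (2.2). The decoder in Theorem 3.2 is that of NOMAD (Seidman et al., 2022).

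Lee et al. (2023) bound the number of parameters of shift-DeepONet from below, in the worst case over Sobolev balls. Lanthaler & Stuart (2023) prove worst-case bounds for broad classes of operators and architectures. Neither result addresses a given family of shocks. Rim et al. (2023) define a width for transported subspaces, and Rim & Welper (2023) explain why general nonlinear widths often vanish on finite-parameter families. We know of no earlier lower bound or sharp rate for affinely transported modes on a fixed family of curved shocks.

Several of our tools are borrowed. Theorem 3.2 combines bit extraction (Bartlett et al., 1998) with the idea of storing many functions in the translates of one (Maiorov & Pinkus, 1999). Lemma A.2 uses Cartan's method of signature curves; see Calabi et al. (1998). The pair count follows Córdoba (1977), and Zahl's theorem generalizes the circular maximal estimate of Wolff (1997). The exact dissection of one curved figure into another was studied by Dubins et al. (1963) and, for affine maps, by Hertel & Richter (2003). Our problem concerns approximate, signed dissections of a continuum of figures using the same pieces.

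**Conclusions.** The one-dimensional success of shift-DeepONet relies on the fact that all shock points look alike. For deforming curves, its accuracy is governed by the product $p^6\Lambda$. The obstruction lies in the affine maps: if the shift may depend on the query point, one mode $\theta\,\tau(y-\varphi(\theta,x))$, with $\tau$ a step function, represents (3.2) exactly. This supports the use of general coordinate transformations, as in Welper (2017).

Our results concern approximation only, and the lower bounds restrict modes and variation rather than parameter counts. The matching upper bound is proved only for regular fronts between constant states. We leave open the exact order at degenerate points and in three dimensions, and whether bounded scales and shifts impose a barrier without any restriction on the variation.

---

# Supplementary Material

## A Affine invariants of plane curves

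The $j$-jet of a function at a point is the list of its derivatives up to order $j$. We write $\Delta=3f''f''''-5(f''')^2$.

**Lemma A.1 (Normal form).** *At a point of a smooth graph $y=f(x)$ with $f''\ne0$ and $\Delta\ne0$, there are affine coordinates giving the expansion (2.3). Apart from the sign of $X$, they are unique and depend analytically on the $4$-jet. The conditions $f''\ne0$, $\Delta\ne0$ are affinely invariant. For either sign of $X$ and $j\ge5$,*
$$c_j=a_jf^{(j)}+b_j,\qquad a_j\ne0,\tag{A.1}$$
*where $a_j,b_j$ are analytic functions of $(f',\dots,f^{(j-1)})$.*

*Proof.* A translation, a shear and a scaling of $y$ bring the graph to the form $y=x^2+\alpha_3x^3+\alpha_4x^4+\cdots$, with $\alpha_3=f'''/(3f'')$ and $\alpha_4=f''''/(12f'')$. The substitution $X=x+\alpha_3y/2$ removes the cubic term and leaves the quartic coefficient
$$\alpha_4-\tfrac54\alpha_3^2=\Delta/(6f'')^2.$$
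A scaling $(X,y)\mapsto(tX,t^2y)$ turns it into $\pm1$.

An affine change between two such coordinate systems fixes the origin and the tangent, so $X'=aX+bY$ and $Y'=cY$. Comparing coefficients of orders two, three and four gives $c=a^2$, $b=0$ and $a^2=1$. The same comparison shows that the vanishing of the quartic coefficient is invariant. The condition $f''\ne0$ concerns the order of contact with the tangent and is invariant too.

Finally, adding $t(x-x_0)^j$ to $f$, where $x_0$ is the base point and $j\ge5$, does not change the coordinates. It changes $c_j$ by a non-zero multiple of $t$. ∎

At generic points, the convention $c_5>0$ fixes the sign of $X$. By (A.1), a relation $c_j=H(c_5,\dots,c_{j-1})$ is an affinely invariant ODE of order $j$ that can be solved for its highest derivative.

**Lemma A.2 (The $6$-jet determines the parameter).** *For a deforming family, there are a closed rectangle $\Theta_1\times I_1\subset\Theta\times\operatorname{int}I$ of generic points and Lipschitz functions $F,G:\mathbb R^2\to\mathbb R$ such that*
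$$\theta=F(c_5,c_6),\qquad c_7=G(c_5,c_6)\qquad\text{on }\Theta_1\times I_1.$$

*Proof.* We pass repeatedly to smaller rectangles. If $\varphi_{xx}\equiv0$, all fronts are straight, which is excluded. So we may assume $\varphi_{xx}\ne0$.

If $\Delta\equiv0$, normalize the $3$-jet of each front at one point. Uniqueness for the fourth-order equation $\Delta=0$ shows that all fronts contain equivalent arcs, which is again excluded. So we may assume $\Delta\ne0$. The same argument with $4$-jets excludes $c_5\equiv0$. We may therefore assume that all points are generic. Three cases remain.

*Case 1: the map $(\theta,x)\mapsto(c_5,c_6)$ has rank two somewhere.* The inverse function theorem gives $F$ and $G$ locally.

*Case 2: $\partial_xc_5\equiv0$, so that $c_5=k(\theta)$.* The normal form at any point of $\Gamma_\theta$ solves the fifth-order equation $c_5=k(\theta)$ with a fixed $4$-jet. It therefore depends only on $k(\theta)$. As the family is deforming, $k$ is not constant. On an interval where $k'\ne0$, both $\theta$ and $c_7$ are analytic functions of $c_5$.

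*Case 3: neither of these holds.* On a smaller rectangle, $\partial_xc_5\ne0$ and the rank is one, so $c_6=H(c_5)$ with $H$ analytic. Fix an interior point $(\theta_0,x_0)$. Each front with $\theta$ near $\theta_0$ has a point where $c_5=c_5(\theta_0,x_0)$. The normal forms at these points have the same $5$-jet and solve the same sixth-order equation, so they coincide. This is excluded.

In Cases 1 and 2, restrict $F$ and $G$ to a small compact neighbourhood and extend them to Lipschitz functions on $\mathbb R^2$. ∎

Fix this rectangle. For $\theta\in\Theta_1$ and a compact interval $J$ with $|J|\le1$, let $\mathcal F_R(J,\theta)$ consist of the smooth functions $f$ on $J$ such that $|f'|\le R$ and the graph of $f$ lies in an affine image, of distortion at most $R$, of the part of $\Gamma_\theta$ over $I_1$.

**Lemma A.3 (No sixth-order tangency).** *For each $j\ge1$, the $j$-th derivatives of these functions are bounded in terms of $j$ and $R$. If $f\in\mathcal F_R(J,\theta)$, $\tilde f\in\mathcal F_R(J,\tilde\theta)$, $w=f-\tilde f$ and $S=\sum_{j=0}^6|w^{(j)}|$, then*
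$$|\theta-\tilde\theta|+|w^{(7)}(x)|\le C_RS(x)\quad(x\in J),\qquad\max_JS\le C_R\min_JS.\tag{A.2}$$

*Proof.* The derivatives of $f$ at a point are continuous functions of the linear part of the affine map and of the corresponding point of $\Theta_1\times I_1$. The bounds on distortion and slope confine these data to a compact set. This gives the derivative bounds. It also shows that $(f',\dots,f^{(6)})$ lies in a fixed compact subset of the open set of generic jets.

By invariance, $f$ satisfies the relations of Lemma A.2. By (A.1), these express $\theta$ and $f^{(7)}$ as locally Lipschitz functions of a generic $6$-jet. Such functions are Lipschitz on the compact subset, which proves the first inequality. It implies $|S'|\le C_RS$ almost everywhere, and Grönwall's lemma gives the second. ∎

## B Mathematical Details

Constants may depend on the family and may change from line to line.

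### B.1 Proof of Proposition 3.1

Suppose that an affine map takes an arc of $\Gamma_\theta$ onto an arc of $\Gamma_{\theta'}$. By analytic continuation, it takes the whole graph over $\mathbb R$ onto the whole graph. Both graphs are bounded in $y$, so the second component of the map has the form $y\mapsto ay+b$. The map thus preserves horizontal tangents and takes critical values to critical values.

Up to the common summand $2\theta$, the critical values of $\varphi(\theta,\cdot)$ are
$$1+\theta\;>\;1-\theta\;>\;-1-\theta^2/8.$$
The ratio of the upper gap to the lower gap is $16\theta/(4-\theta)^2$. It exceeds one and is strictly increasing on $[1,2]$. Hence $\theta'=\theta$, $a=1$ and $b=0$. In particular, the family is deforming on every rectangle.

Every rectangle therefore contains a rectangle of generic points. If $\partial_xc_5$ vanished identically there, Case 2 of Lemma A.2 would provide affine equivalences between the germs of a front at points of different heights. We have just excluded this. So regular points are dense, and regularity is an open condition. ∎

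### B.2 Proof of Theorem 3.2

Write $\sigma(t)=\max(t,0)$.

**Step 1: The shift net.** For each component of $e$, start from its value $t_0$ and compute
$$a_l=\min\{1,\sigma(t_{l-1}-\tfrac12+s)/s\},\qquad t_l=2t_{l-1}-a_l,\qquad l=1,\dots,b.$$
For each fixed input and all sufficiently small $s>0$, we have $a_l\in\{0,1\}$ and $t_l\in[0,1]$ for all $l$. Then $|t_0-\sum_la_l2^{-l}|\le2^{-b}$. Choose $s$ so that this holds for all components with probability at least $1-\eta$. Enumerate the $qb$ digits as $d_1,\dots,d_{qb}$, and accumulate the shift
$$\gamma_1=\Big(\sum_{i=1}^{qb}2^id_i,\,0,\dots,0\Big).$$

**Step 2: The trunk net.** Its first input is $t=z_1+\sum_i2^id_i$, with $z_1\in[0,1]$. For $i=qb,\dots,1$, compute
$$d_i=\sigma(t-2^i+1)-\sigma(t-2^i)$$
and replace $t$ by $t-2^id_i$. This is exact, because at stage $i$ we have $t\ge2^i$ if the digit is one, and $t\le2^i-1$ otherwise. At the end $t=z_1$. The digits are accumulated in $q$ registers, which gives $\tilde e$. Clip $(\tilde e,z)$ to the unit cube and apply $D$. Clipping gives the bound $\max|D|$ on the exceptional inputs too.

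**Step 3: The example.** Rescale $\Theta$ and $U$ to unit cubes. Analytic functions of one variable and products can be approximated to accuracy $\epsilon$ on compact sets by ReLU networks of bounded width and depth $O(\log(\epsilon^{-1})^2)$ (LMHM, Theorem C.6 and Proposition C.4). Hence such a network $\tilde\varphi$ satisfies $|\tilde\varphi-\varphi|\le\epsilon$. The decoder
$$D(\theta,x,y)=\min\{\theta,\ \sigma(\tilde\varphi(\theta,x)-y)/\epsilon\}$$
has $L^1$-error $O(\epsilon)$ for every $\theta$. Since $\theta\mapsto u_\theta$ is Lipschitz in $L^1(U)$, it suffices to take $\eta=\epsilon$ and $b=\lceil\log_2\epsilon^{-1}\rceil$, and to rescale $\epsilon$. ∎

### B.3 Proof of Theorem 3.3

Fix an interior point $(\theta_0,x_0)$ of $\Theta_1\times I_1$. Let $\Theta_0\times I_0$ be the closed square of side $\rho\le1$ centred there. We choose $\rho$ in the next lemma, small enough that the square lies in the interior of $\Theta_1\times I_1$. For $\theta\in\Theta_0$ and $\delta>0$, define the tube
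$$T_\theta=\{(x,y):x\in I_0,\ |y-\varphi(\theta,x)|\le\delta\}.$$

**Lemma B.1 (Seven points).** *There are $\rho,C>0$ with the following property. Suppose that an invertible affine map $g$ takes $P_1',\dots,P_7'\in T_{\theta'}$ to $P_1,\dots,P_7\in T_\theta$, and that in each list the abscissae are pairwise at least $\lambda>0$ apart. Then $|\theta-\theta'|\,\lambda^6\le C\delta$.*

*Proof.* We may assume $\delta<\rho\lambda^6$, since $|\theta-\theta'|\le\rho$. Note that $\lambda\le1$. The implied constants below do not depend on $\rho$.

**Step 1: The map $g$ has bounded distortion.** By Lagrange interpolation, $P_1,\dots,P_5$ lie on the graph of $\psi=\varphi(\theta,\cdot)+\pi$, where $\pi$ is a polynomial of degree at most four. This polynomial and all its derivatives are $O(\delta/\lambda^4)=O(\rho)$ on $I_0$.

A polynomial $Q(x,y)$ of degree at most two vanishes at these five points exactly when the successive divided differences of $Q(x,\psi(x))$, of orders $0,\dots,4$, vanish. As linear functionals of $Q$, these differ by $O(\rho)$ from the first five Taylor coefficients of $Q(x,\varphi(\theta_0,x))$ at $x_0$.

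Use the normal coordinates at $(\theta_0,x_0)$. Along the front, $1,X,Y,XY,Y^2$ vanish to orders $0,1,2,3,4$. So the Taylor functionals have rank five, and their common kernel is spanned by
$$Q_0=Y-X^2-\varsigma Y^2=-X^2-\varsigma(Y-\varsigma/2)^2+\varsigma/4.$$
For small $\rho$, the polynomials vanishing at $P_1,\dots,P_5$ are therefore the multiples of some $Q=Q_0+O(\rho)$. Likewise, $P_1',\dots,P_5'$ determine $Q'=Q_0+O(\rho)$. It follows that $Q\circ g=tQ'$ for some $t\ne0$.

Write $Q(z)=B(z-o)+b$, with centre $o$ and non-degenerate quadratic form $B$, and similarly for $Q'$. Then $go'=o$ and $t=b/b'=1+O(\rho)$, and the linear part $A$ of $g$ satisfies $B\circ A=tB'$.

The map $A$ takes $P_1'-o'$ to $P_1-o$, and both vectors equal $(0,-\varsigma/2)+O(\rho)$. It also takes the $B'$-orthogonal line of the first vector to the $B$-orthogonal line of the second. These lines make an angle $O(\rho)$ with the $X$-axis, and the respective forms equal $-1+O(\rho)$ on their unit vectors. Thus, in normal coordinates,
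$$A=\operatorname{diag}(\pm1,1)+O(\rho).$$

**Step 2: Comparison of the graphs.** By Step 1, the image under $g$ of the part of $\Gamma_{\theta'}$ over $I_0$ has all its tangents within $O(\rho)$ of the tangent at $(\theta_0,x_0)$. In the original coordinates, it is thus the graph of some $f\in\mathcal F_{R_1}(J,\theta')$, with $|J|=O(\rho)$ and $R_1$ independent of $\rho$. It passes within $O(\delta)$ of every $P_i$, so $J\subset I_1$ for small $\rho$. After enlarging $R_1$, also $\varphi(\theta,\cdot)\in\mathcal F_{R_1}(J,\theta)$.

The difference $w=f-\varphi(\theta,\cdot)$ is $O(\delta)$ at seven points of $J$ that are pairwise at least $\lambda/2$ apart. By the mean value theorem for divided differences, each $w^{(j)}$ with $j\le6$ is $O(\delta/\lambda^6)$ somewhere in $J$. Put $M=\sum_{j=0}^6\max_J|w^{(j)}|$. Integrating the derivatives and using (A.2) for $w^{(7)}$ gives
$$M\le C\delta\lambda^{-6}+C\rho M.$$
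Choose $\rho$ with $C\rho\le\frac12$. Then (A.2) gives $|\theta-\theta'|\le CM\le C\delta\lambda^{-6}$. ∎

We next formalize how much of the fronts one basis function can account for. A **tube system** consists of a Borel set $\Xi\subset\Theta_0$, a finite measure $\nu$ on $\mathbb R^2$ of mass $|\nu|$, and Borel families of invertible affine maps $g_\theta$ and functions $\chi_\theta:\mathbb R^2\to[0,1]$, indexed by $\theta\in\Xi$, such that
$$\chi_\theta=0\ \text{ outside }g_\theta T_\theta,\qquad\int_{g_\theta(E\times\mathbb R)}\chi_\theta\,d\nu\le|E|\ \text{ for all Borel }E\subset\mathbb R.\tag{B.1}$$
Its **content** is $\mathcal C=\int_\Xi\int\chi_\theta\,d\nu\,d\theta$.

**Lemma B.2.** *Every tube system satisfies $\mathcal C\le C\delta^{1/12}|\nu|^{1/2}|\Xi|^{11/12}$.*

*Proof.* Let $\theta\ne\theta'$ and suppose that $\omega=\int\chi_\theta\chi_{\theta'}\,d\nu>0$. Put $\lambda=\omega/25$. Choose points $z_i\in\{\chi_\theta\chi_{\theta'}>0\}$ successively, requiring that the abscissae of the $g_\theta^{-1}z_i$ be $\lambda$-separated, and likewise those of the $g_{\theta'}^{-1}z_i$.

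By (B.1), each chosen point excludes a set of mass at most $4\lambda$ for the measure $\chi_\theta\chi_{\theta'}\nu$. Since $24\lambda<\omega$, we can choose seven points. Lemma B.1, applied to $g_\theta^{-1}g_{\theta'}$, gives
$$\omega\le C\big(\delta/|\theta-\theta'|\big)^{1/6}.$$
By the Cauchy–Schwarz inequality,
$$\mathcal C^2\le|\nu|\int\Big(\int_\Xi\chi_\theta\,d\theta\Big)^2d\nu\le C|\nu|\,\delta^{1/6}\iint_{\Xi\times\Xi}\frac{d\theta\,d\theta'}{|\theta-\theta'|^{1/6}}\le C|\nu|\,\delta^{1/6}|\Xi|^{11/6}.\qquad∎$$

For part (b), we use the case $k=6$ of Theorem 1.11 in Zahl (2023).

**Theorem B.3 (Zahl).** *Let $J$ be a compact interval. Let $\mathcal F\subset C^\infty(J)$ satisfy $\sup_{f\in\mathcal F}\|f^{(j)}\|_\infty<\infty$ for every $j\ge0$, and suppose that for some $c>0$,*
$$\inf_J\sum_{j=0}^6|f^{(j)}-\tilde f^{(j)}|\ge c\,\|f-\tilde f\|_{C^6(J)}\qquad(f,\tilde f\in\mathcal F).$$
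*Let $\eta>0$, and let $\delta>0$ be sufficiently small in terms of $\mathcal F$ and $\eta$. If $\mathcal F'\subset\mathcal F$ has at most $r/\delta$ elements in every $C^6$-ball of radius $r\ge\delta$, then*
$$\Big\|\sum_{f\in\mathcal F'}1_{f^\delta}\Big\|_{L^{7/6}}\le\delta^{-\eta}(\delta\,\#\mathcal F')^{6/7},$$
*where $f^\delta$ is the $\delta$-neighbourhood of the graph of $f$.*

**Lemma B.4.** *If all $g_\theta$ have distortion at most $R$, and $\delta$ is small in terms of $R$ and $\eta$, then $\mathcal C\le C_{R,\eta}\,\delta^{-\eta}(\delta|\nu|)^{1/7}|\Xi|^{6/7}$.*

*Proof.* Constants now depend on $R$ and $\eta$, and we assume $R\ge2$.

**Step 1.** We claim that every $\delta$-separated set $\Xi'\subset\Xi$ satisfies
$$\Big\|\sum_{\theta\in\Xi'}1_{g_\theta T_\theta}\Big\|_{L^{7/6}}\le C\delta^{-\eta}(\delta\,\#\Xi')^{6/7}.\tag{B.2}$$
Tile the plane by squares of a small side $\ell=\ell(R)$, and let $R\delta\le\ell$. Each tube $g_\theta T_\theta$ meets $O(1)$ squares. Consider one such square, and translate it to $[0,\ell]^2$.

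The transformed fronts have uniformly bounded curvature, and $I_0\subset\operatorname{int}I_1$. So, if $\ell$ is small and after exchanging the axes if necessary, the part of the tube in the square lies within distance $R\delta$ of the graph of some $f_\theta\in\mathcal F_R([-\ell,2\ell],\theta)$ with $|f_\theta|\le1$. By Lemma A.3, the set of all functions of this kind satisfies the hypotheses on $\mathcal F$ in Theorem B.3.

Fix the square and the choice of axes. By (A.2), $\|f_\theta-f_{\theta'}\|_{C^6}\ge c|\theta-\theta'|$. We can therefore split the relevant parameters into $O(1)$ increasing sequences $(\theta_i)$ with
$$\|f_{\theta_i}-f_{\theta_j}\|_{C^6}\ge10\delta'|i-j|,\qquad\delta'=2R\delta.$$
Each sequence satisfies the ball condition at scale $\delta'$. Theorem B.3 then bounds the integral of $(\sum1_{g_\theta T_\theta})^{7/6}$ over the square by $C\delta^{1-7\eta/6}$ times the number of tubes meeting it. Summing over the squares proves (B.2).

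**Step 2.** Partition $I_0$ into intervals with lengths in $[\delta,2\delta]$. This cuts $g_\theta T_\theta$ into cells $Z$ of area at least $c\delta^2$ and diameter less than $C'\delta$. Define
$$W(z)=\min\{1,\ \delta^{-1}\nu(B(z,C'\delta))\},$$
where $B(z,r)$ is the disc of radius $r$ about $z$. By Fubini's theorem, $\int W^7\le\int W\le C\delta|\nu|$. By (B.1),
$$\int_Z\chi_\theta\,d\nu\le\min\{2\delta,\nu(Z)\}\le2\delta\,W(z)\qquad(z\in Z).$$
Averaging over each cell and summing gives $\int\chi_\theta\,d\nu\le C\delta^{-1}\int_{g_\theta T_\theta}W$.

Put $\Xi_t=\Xi\cap(t+\delta\mathbb Z)$. Hölder's inequality and (B.2) yield
$$\mathcal C\le\frac C\delta\int_0^\delta\int W\sum_{\theta\in\Xi_t}1_{g_\theta T_\theta}\,dz\,dt\le C\delta^{-\eta}\|W\|_{L^7}\cdot\frac1\delta\int_0^\delta(\delta\,\#\Xi_t)^{6/7}\,dt.$$
The mean of $\delta\,\#\Xi_t$ over $t$ is $|\Xi|$. Jensen's inequality completes the proof. ∎

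*Proof of Theorem 3.3.* We first prove (a) and (b). As $p\Lambda\ge1$, we may assume that $\mathscr E(\mathcal N)$ is smaller than a suitable constant. Take any small $\epsilon>\mathscr E(\mathcal N)$ and set
$$\delta=\frac{4|\Theta|}{\kappa\rho^2}\,\epsilon<r_0.$$
Modes with $\Lambda_k=0$ are constant on $U$ for almost every $\theta$, and we omit them from the sums below.

**Step 1: Tube systems.** Put $b_k=|\beta_k|\,\|A_k^{-1}\|$ and $\bar b_k=\mathbb E\,b_k$. For $j\ge0$, let $\Xi_{k,j}$ consist of the active $\theta\in\Theta_0$ for which $j$ is the least non-negative integer with $b_k(\theta)\le2^j\bar b_k$. Let $\nu_{k,j}$ have density $2^j\bar b_k|\nabla\tau_k|1_{\Omega_k}$. By Markov's inequality and the definition of $\Lambda_k$,
$$|\Xi_{k,j}|\le C2^{-j},\qquad|\nu_{k,j}|=2^j\Lambda_k.\tag{B.3}$$
For $\theta\in\Xi_{k,j}$ and $x\in I_0$, define
$$m_k(\theta,x)=2^j\bar b_k\,|\det A_k(\theta)|\int_{-\delta}^\delta|\nabla\tau_k|\big(g_k(\theta)(x,\varphi(\theta,x)+t)\big)\,dt,$$
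and put $m_k=0$ at inactive $\theta$. Since $|\beta_k|\,\|A_k\|=b_k|\det A_k|$, this bounds the variation of mode $k$ along the vertical section of $T_\theta$ at $x$, for almost every $x$.

Take $g_\theta=g_k(\theta)$ and define
$$\chi_\theta\big(g_\theta(x,y)\big)=1_{T_\theta}(x,y)\,\min\{1,1/m_k(\theta,x)\}.$$
Since $g_\theta T_\theta\subset\Omega_k$, a change of variables gives
$$\int_{g_\theta(E\times\mathbb R)}\chi_\theta\,d\nu_{k,j}=\int_{E\cap I_0}\min\{1,m_k(\theta,x)\}\,dx.$$
We have thus defined a tube system for each $(k,j)$. Call its content $\mathcal C_{k,j}$.

**Step 2: The total content is bounded below.** Suppose that $\sum_km_k(\theta,x)<\kappa/2$. Outside a null set, $\mathcal N(\bar u_\theta)$ then varies by less than $\kappa/2$ on the section of $T_\theta$ at $x$. By (2.1), its errors at the heights $\varphi\pm t$ add up to at least $\kappa/2$. Its $L^1$-error on the section is therefore at least $\delta\kappa/2$.

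The set of such $(\theta,x)\in\Theta_0\times I_0$ consequently has measure at most $2|\Theta|\epsilon/(\delta\kappa)=\rho^2/2$. Hence
$$\sum_{k,j}\mathcal C_{k,j}=\iint_{\Theta_0\times I_0}\sum_k\min\{1,m_k\}\ge\frac{\rho^2}2\min\Big\{1,\frac\kappa2\Big\}=:c_0.$$

**Step 3: Part (a).** Lemma B.2 and (B.3) give
$$c_0\le C\delta^{1/12}\sum_k\Lambda_k^{1/2}\sum_{j\ge0}2^{-5j/12}\le C\delta^{1/12}(p\Lambda)^{1/2}.$$
So $\epsilon\ge c(p\Lambda)^{-6}$. Let $\epsilon$ decrease to $\mathscr E(\mathcal N)$.

**Step 4: Part (b).** Lemma B.4 and (B.3) give
$$c_0\le C\delta^{1/7-\eta}\sum_k\Lambda_k^{1/7}\sum_{j\ge0}2^{-5j/7}\le C\delta^{1/7-\eta}(p^6\Lambda)^{1/7}.$$
So $\epsilon^{1-7\eta}\ge c\,(p^6\Lambda)^{-1}$. As $\eta>0$ is arbitrary, (b) follows.

**Step 5: Part (c).** Choose a slightly smaller rectangle $U'\subset\operatorname{int}U$. The restrictions of the $u_\theta$ to $U'$ still form a deforming analytic family of shocks.

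The affine maps with distortion and translation at most $R$ form a compact set. Partition it into $O_R(1)$ Borel classes such that $gU'\subset g'U$ whenever $g,g'$ belong to the same class. Split each mode into $O_R(1)$ modes, by multiplying $\beta_k$ with the indicator that $g_k(\theta)$ lies in a given class.

Relative to $U'$, the evaluation set $\Omega$ of a new mode is contained in $g_k(\theta)U$ for each of its active $\theta$. For these $\theta$,
$$|\beta_k|\,\|A_k^{-1}\|\int_\Omega|\nabla\tau_k|\le\|A_k^{-1}\|\,\|A_k\|\int_U|\nabla(\beta_k\,\tau_k\circ g_k)|.$$
The new representation therefore has $O_R(p)$ modes and total variation at most $R^2V(\mathcal N)$. Apply (a) and (b) on $U'$. ∎

### B.4 Proof of Theorem 3.4

By compactness, there are closed intervals with $I\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I''$ such that all points of $\Theta\times I''$ are regular. We extend the fronts over $I''$. Reflecting in $y$ if necessary, we assume $\varphi_{xx}>0$.

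For $q=(\theta,x)$, the **lens** $L(q,\ell)$ is the region between the arc of $\Gamma_\theta$ over $[x,x+\ell]$ and its chord. It has perimeter $O(\ell)$ and area $O(\ell^3)$.

**Lemma B.5 (Matching lenses).** *Let $q,q'\in\Theta\times I''$, and let $d=|q-q'|$ and $\ell$ be sufficiently small. There are an affine map $g=\mathrm{Id}+O(d)$ and a length $\tilde\ell=\ell(1+O(d))$ such that*
$$\big|\,gL(q',\ell)\,\triangle\,L(q,\tilde\ell)\,\big|\le C\big(|c_5(q)-c_5(q')|\,\ell^6+d\,\ell^7\big).$$

*Proof.* Let $g$ carry the normal coordinates at $q'$ to those at $q=(\theta,x)$. It depends smoothly on $(q,q')$ and is the identity when $q=q'$. The image of the front through $q'$ is therefore a graph $\varphi(\theta,x+t)+w(t)$, for $t$ in a fixed neighbourhood of zero.

The function $w$ is smooth in $(q,q',t)$ and vanishes when $q=q'$, so $|w^{(6)}|\le Cd$. The two graphs have the same $4$-jet at $t=0$, and (A.1) gives $|w^{(5)}(0)|\le C|c_5(q)-c_5(q')|$. By Taylor's theorem,
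$$|w(t)|\le C\big(|c_5(q)-c_5(q')|\,|t|^5+d\,t^6\big).$$
The image lens lies between the new graph and its chord over an interval $[x,x+\tilde\ell]$, where $\tilde\ell=\ell(1+O(d))$. On this interval, both boundary curves are within $\max|w|$ of those of $L(q,\tilde\ell)$. ∎

**Lemma B.6 (Triangles).** *Fix a triangle $T_*$. The indicator of any triangle of diameter at most $r$ is, almost everywhere, a signed sum of six indicators of affine images of $rT_*$, with distortion bounded by a constant depending only on $T_*$.*

*Proof.* Choose a point $o$ within distance $10r$ of a vertex and at distance at least $r$ from the three edge lines. This is possible because the three excluded strips cover an area of at most $120r^2$ in a disc of area $100\pi r^2$.

The triangle is a signed sum of the three triangles spanned by $o$ and its edges. Prolonging an edge by $r$ writes it as the difference of two collinear segments with lengths in $[r,2r]$. The six resulting triangles have base and height at least $r$, and diameter at most $13r$. ∎

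*Proof of Theorem 3.4.* After increasing $n$ and $K$ by bounded factors, we may assume that both are large and that $n$ is a power of two. Let $\xi_0<\dots<\xi_n$ divide $I'$ into intervals of equal length $h$. Divide $\Theta$ into $K$ equal intervals, with left endpoints $\theta_1,\dots,\theta_K$.

**Step 1: Stored lenses.** For a constant $C_1$ fixed below, put
$$\ell_0=\Big(1-\frac{C_1}K\Big)h,\qquad\ell_j=\frac{C_1h}K\Big(\frac23\Big)^{j-1}\quad(1\le j\le j_*).$$
Here $j_*=O(\log n)$ is chosen so that $\ell_{j_*}\le h^3/K$. We store the lenses $L_{i,j,s}=L((\theta_s,\xi_i),\ell_j)$ for $0\le i<n$, $0\le j\le j_*$ and $1\le s\le K$.

**Step 2: Covering the front.** Let $\theta$ lie in the $s$-th interval. Define $x_i\in I''$ by
$$c_5(\theta,x_i)=c_5(\theta_s,\xi_i).$$
Since $\partial_xc_5\ne0$, the implicit function theorem shows that $\xi_i\mapsto x_i$ is the restriction of a map that differs from the identity by $O(1/K)$ in $C^1$. Hence $[x_0,x_n]\supset I$ and $x_{i+1}-x_i=h(1+O(1/K))$.

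Use Lemma B.5 to place $L_{i,0,s}$ at $(\theta,x_i)$. The values of $c_5$ agree and $d=O(1/K)$, so the error is $O(h^7/K)$. If $C_1$ is large enough, the placed lens ends before $x_{i+1}$ and leaves a gap of length at most $2\ell_1$.

For $j=1,\dots,j_*$, place $L_{i,j,s}$ at the left end of the current gap if that gap has length at least $1.1\ell_j$. Otherwise skip it. Now $d=O(h+1/K)$, so the placed length lies in $[0.9\ell_j,1.1\ell_j]$. By induction, the gap is at most $2\ell_j$ before step $j$, and at most $1.1\ell_j\le2\cdot\frac23\ell_j$ afterwards.

In these steps the values of $c_5$ differ by $O(h)$. The errors therefore sum to at most
$$C\sum_{j\ge1}(h\ell_j^6+\ell_j^7)\le Ch^7/K.$$
We omit the lens over the final gap, whose area is $O(\ell_{j_*}^3)=O(h^7/K)$. Summing over $i$, the total error is $O(n^{-6}K^{-1})$.

**Step 3: The polygon.** Consider the region between $\Gamma_\theta$ and its chord over $[x_0,x_n]$. It is the union of the true lenses over the subintervals from Step 2, including the final gaps, and an inscribed convex polygon.

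Triangulate the polygon with vertices over $x_0,\dots,x_n$ by repeated bisection of the index range. This gives $2^l$ triangles of diameter $O(2^{-l})$ for each $0\le l<\log_2n$. Over each $[x_i,x_{i+1}]$, the remainder of the inscribed polygon is a fan of at most $j_*+1$ triangles of diameter $O(h)$. The part of $U$ above the long chord consists of at most three further triangles.

We can thus assign all triangles to $O(n\log n)$ slots. Each slot has a diameter bound $r\le C$ independent of $\theta$, and these bounds sum to $O(\log n)$. By Lemma B.6, each slot is represented exactly by six modes with basis function $1_{rT_*}$ and with bounded distortion and shift.

**Step 4: Assembly.** For each $(i,j)$, take the basis function
$$\tau_{i,j}=\sum_{s=1}^K1_{L_{i,j,s}+(sC_2,0)}.$$
Evaluate it at $g^{-1}z+(sC_2,0)$, where $g$ is the placement from Step 2. For a large constant $C_2$, only the $s$-th lens is visible from $U$. The variation of $\tau_{i,j}$ is $O(K\ell_j)=O(K/n)$, and $\sum_{i,j}K\ell_j=O(K)$.

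Give the lens and triangle modes the coefficients $\pm(u^+-u^-)$, with the signs above, or zero when they are unused. Add one constant mode for $u^-$. This representation satisfies all the stated bounds, uniformly in $\theta$.

**Step 5: ReLU realization.** Mollify each non-constant basis function and interpolate it on a fine triangulation. This changes it arbitrarily little in $L^1$ and at most doubles its variation. The result is continuous and piecewise linear with finitely many pieces, and hence is a ReLU network (Arora et al., 2018).

The map $\theta\mapsto u_\theta$ is uniformly continuous in $L^1(U)$. We may therefore freeze all coefficients on the intervals of a fine partition of $\Theta$, with an arbitrarily small additional error. Multiply every $\beta_k$ by a piecewise linear cutoff that vanishes near the breakpoints and equals one outside a set of arbitrarily small measure. Where the cutoff vanishes, interpolate $A_k$ and $\gamma_k$ linearly.

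All coefficients are now ReLU networks of the sensor value $\theta$. The active affine maps are among those constructed above, so the bounds on distortion, shifts and variation persist. ∎
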